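# An inverse-free operator representation of the weighted pseudoinverse and its matrix–vector complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted pseudoinverse $A_{ML}^\dagger$ gives the minimum 2-norm solution of the problem $\min\|Lx\|_2$ s.t. $\|M(Ax-b)\|_2=\min$. Li expressed it through the Moore–Penrose pseudoinverse of an operator whose adjoint requires a linear solve. We give a representation in which the operator requires only matrix–vector products and its adjoint is the identity map. No rank condition is needed. Suppose that $\|MA\|_2,\|L\|_2\le1$ and that upper bounds $\kappa_A,\kappa_L\ge1$ on $\|(MA)^\dagger\|_2$ and $\|(L\mathcal P_{\mathcal N(MA)})^\dagger\|_2$ are known. The condition number of the operator can then be brought below any number greater than $\kappa_A(\kappa_L+1)$. In exact arithmetic, this yields an iteration without inner solves that reaches relative error $\varepsilon$ with $(1+o(1))\kappa_A\kappa_L\log(1/\varepsilon)$ products with $A$ and $A^\top$, as $\kappa_L\to\infty$ and $\varepsilon\to0$. In the worst case over all dimensions, no randomized algorithm has a smaller leading constant. For $\kappa_A,\kappa_L\ge\sqrt2$, none attains the convergence factor that corresponds to the condition number $\kappa_A(\kappa_L+1/4)$.

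**Key words.** weighted pseudoinverse, generalized least squares, nonstandard inner product, Chebyshev iteration, matrix–vector complexity

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$, $M\in\mathbb R^{q\times m}$ and $L\in\mathbb R^{p\times n}$ with $MA\neq\mathbf 0$, we study the generalized least squares (GLS) problem

$$
\min_{x\in\mathbb R^n}\|Lx\|_2\quad\text{s.t.}\quad\|M(Ax-b)\|_2=\min. \tag{1.1}
$$

Its theory for singular weights is due to Mitra and Rao [9] and Eldén [5]. The solution of smallest 2-norm is $x^\dagger=A_{ML}^\dagger b$, where

$$
A_{ML}^\dagger=\big(I-(L\mathcal P_{\mathcal N(MA)})^\dagger L\big)(MA)^\dagger M .
$$

The two pseudoinverses in this formula give two condition numbers. Rescaling $M$ or $L$ does not change $A_{ML}^\dagger$, so every problem can be normalized to satisfy

$$
\|MA\|_2\le1,\quad\|L\|_2\le1,\quad\|(MA)^\dagger\|_2\le\kappa_A,\quad\|(L\mathcal P_{\mathcal N(MA)})^\dagger\|_2\le\kappa_L \tag{1.2}
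$$

for some $\kappa_A,\kappa_L\ge1$.

The main theorem of Li [7] states that $A_{ML}^\dagger$ is, up to a projector, the Moore–Penrose pseudoinverse of an operator $\mathcal A$. The domain of $\mathcal A$ carries the inner product of $G=A^\top M^\top MA+L^\top L$. The adjoint $\mathcal A^*$ therefore contains $G^\dagger$, and each step of the resulting gLSQR algorithm needs a solve with $G$. This is identified in [7] as the bottleneck of the method. The later methods of [8] also use inner solves.

Methods based only on products have been developed in optimization. Salim, Condat, Kovalev and Richtárik [11], building on [12], minimize smooth strongly convex functions under affine constraints; see [2] for more recent work. For (1.1), the hypotheses of [11] require a consistent constraint and an $L$ of full column rank. For large condition numbers, their rate estimate corresponds to about $18\,\kappa_A\operatorname{cond}(L)\log(1/\varepsilon)$ products with $A$ and $A^\top$. They prove a lower bound of the same order for methods confined to the span of earlier products. For ordinary linear systems of condition number $\kappa$, lower bounds of order $\kappa\log(1/\varepsilon)$ against all randomized algorithms were obtained by Dereziński, Epperly and Meyer [4], and then by Shamir [13] with a shorter proof.

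In this paper we strengthen Li's theorem by removing $G^\dagger$ from the representation, and we show that the conditioning of the new operator is close to the best possible. Put $\varrho(\kappa)=(\kappa-1)/(\kappa+1)$. Under (1.2), with $\kappa_A$ and $\kappa_L$ known, we prove the following.

1. We have $A_{ML}^\dagger=\mathcal E\mathcal T^\dagger\mathcal F$, where $\mathcal T$ and the inner products of its two spaces are evaluated by products alone. The parameters can be chosen so that $\operatorname{cond}(\mathcal T)\le\kappa$, for any given $\kappa>\kappa_A(\kappa_L+1)$ (Theorem 3.2).
2. A three-term recurrence, with one product by each of $A,M,L$ and their transposes per step, converges to $x^\dagger$ with factor $\varrho(\kappa)$ (Theorem 4.1).
3. For randomized algorithms, in the worst case over all dimensions, the least number of products with $A$ and $A^\top$ is $(1+o(1))\kappa_A\kappa_L\log(1/\varepsilon)$ as $\kappa_L\to\infty$ and $\varepsilon\to0$ (Corollary 5.3).
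4. For $\kappa_A,\kappa_L\ge\sqrt2$, the factor $\varrho(\kappa_A(\kappa_L+1/4))$ is unattainable in the same model (Theorem 5.2). Thus the additive term in $\kappa_A\kappa_L+\kappa_A$ has the correct order.

In view of [11], we do not claim the order $\kappa_A\kappa_L\log(1/\varepsilon)$ as new. The contributions are the representation, the exact leading constant for arbitrary ranks, and the necessity of the additive term. The construction uses the shifted inner product of Bramble and Pasciak [1], as explained in Remark 3.4.

Section 2 recalls the facts we need about (1.1). Section 3 proves the representation, and Section 4 derives the iterative method. Section 5 contains the lower bounds, and Section 6 concludes.

We write $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$ for null space and range, and $\mathcal P_{\mathcal S}$ for the Euclidean orthogonal projector onto $\mathcal S$. The Chebyshev polynomial of the first kind of degree $k$ is $C_k$. Logarithms are natural, and arithmetic is exact.

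## 2. The GLS problem and its operator form

Set $B=MA$ and $d=Mb$, so that $G=B^\top B+L^\top L$. We use the following description of $x^\dagger$.

**Lemma 2.1** ([7, Theorem 3.1 and Corollary 3.2]). *The vector $x^\dagger=A_{ML}^\dagger b$ is the only $x\in\mathcal R(G)$ such that*

$$
Bx=\mathcal P_{\mathcal R(B)}d\qquad\text{and}\qquad(Lx)^\top Lv=0\quad\text{for all }v\in\mathcal N(B).
$$

The theorem to be improved reads as follows.

**Theorem 2.2** ([7, Theorems 3.4 and 3.6, Lemma 3.3]). *Let $P=M^\top M$, and define*

$$
\mathcal A:(\mathcal R(G),\langle\cdot,\cdot\rangle_G)\to(\mathcal R(P),\langle\cdot,\cdot\rangle_P),\qquad v\mapsto\mathcal P_{\mathcal R(P)}Av .
$$

*Then $A_{ML}^\dagger=\mathcal A^\dagger\mathcal P_{\mathcal R(P)}$ and $\mathcal A^*u=G^\dagger A^\top Pu$.*

Theorem 2.2 relies on the particular inner product $\langle x,x'\rangle_G=x^\top Gx'$. Our representation allows any inner product. Let $\mathcal H$ be $\mathcal R(G)$ with an arbitrary inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. Regard $B$ and $L$ as maps from $\mathcal H$ to Euclidean spaces, with adjoints $B^*$ and $L^*$.

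Let $\mathcal K=\mathcal N(B)\cap\mathcal R(G)$, and let $\Pi$ be the orthogonal projector of $\mathcal H$ onto $\mathcal K$. Then $\mathcal K^\perp=\mathcal R(B^*)$ in $\mathcal H$, and $L$ is injective on $\mathcal K$. After rescaling $M$ and $L$, there are $\kappa_A,\kappa_L\ge1$ with

$$
\begin{gathered}
\|B\|\le1,\qquad\|x\|\le\kappa_A\|Bx\|_2\quad(x\in\mathcal K^\perp),\\
\|L\|\le1,\qquad\|x\|\le\kappa_L\|Lx\|_2\quad(x\in\mathcal K).
\end{gathered}\tag{2.1}
$$

The main case is the Euclidean inner product. There $B^*=B^\top$, $L^*=L^\top$, and (2.1) is equivalent to (1.2).

## 3. An inverse-free representation of the weighted pseudoinverse

We first compare two quadratic forms on a space of pairs. They then serve as the squared norms on the domain and the codomain of the new operator.

### 3.1. Two inner products

Fix $0<c\le1$ and $0<\eta<1$, and put

$$
\theta=\frac{1-\eta}{\kappa_A^2},\qquad\lambda_-=\frac{\theta}{\kappa_L^2+1/c},\qquad\lambda_+=1+c,\qquad E=I-L^*L. \tag{3.1}
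$$

Note that $0\preceq E\preceq I$ on $\mathcal H$. Let

$$
\mathcal V=\big(\mathcal H/\mathcal N(E)\big)\times\mathcal R(B),\qquad\mathcal E(\xi,y)=E\xi+B^*y .
$$

The quotient matters only when $\|L\|=1$. For $z=(\xi,y)$ and $z'=(\xi',y')$ in $\mathcal V$, define

$$
\begin{aligned}
\langle z,z'\rangle_{\mathcal X}&=\theta\langle E\xi,\xi'\rangle+\langle(B^*B-\theta I)\mathcal Ez,\mathcal Ez'\rangle,\\
\langle z,z'\rangle_{\mathcal Y}&=\langle E\xi,\xi'\rangle+c^{-1}y^\top(BB^*-\theta I)y'.
\end{aligned}\tag{3.2}
$$

The second form is an inner product, because the eigenvalues of $BB^*$ on $\mathcal R(B)$ are at least $\kappa_A^{-2}>\theta$. The first contains $B^*B-\theta I$, which is negative on $\mathcal K$. The next lemma shows that it is positive definite all the same.

**Lemma 3.1.** *If (2.1) holds, then for every $z\in\mathcal V$,*

$$
\lambda_-\|z\|_{\mathcal Y}^2\le\langle z,z\rangle_{\mathcal X}\le\lambda_+\|z\|_{\mathcal Y}^2,\qquad\|\mathcal Ez\|\le\sqrt{1+c/\eta}\;\|z\|_{\mathcal Y}.
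$$

*Proof.* Let $H$ be the restriction of $B^*B$ to $\mathcal K^\perp$. Its spectrum lies in $[\kappa_A^{-2},1]$. Put $D=(H-\theta I)^{1/2}$. For $z=(\xi,y)$, write

$$
a=\|E^{1/2}\xi\|,\qquad r^2=a^2-\|\Pi E\xi\|^2,\qquad u=(I-\Pi)E\xi,\qquad w=B^*y .
$$

*Step 1: rewriting the forms.* From $E^2\preceq E$ we get $\|\Pi E\xi\|^2+\|u\|^2\le a^2$. For $v\in\mathcal K$,

$$
\|E^{1/2}v\|^2=\|v\|^2-\|Lv\|_2^2\le(1-\kappa_L^{-2})\|v\|^2 .
$$

Hence $\|\Pi E^{1/2}\|^2=\|E^{1/2}\Pi\|^2\le1-\kappa_L^{-2}$, and so $\|\Pi E\xi\|^2\le(1-\kappa_L^{-2})a^2$. Taking $r\ge0$, we have shown that

$$
\|u\|\le r\le a\le\kappa_Lr. \tag{3.3}
$$

The components of $\mathcal Ez$ in $\mathcal K$ and $\mathcal K^\perp$ are $\Pi E\xi$ and $u+w$. Since $y\in\mathcal R(B)$, we also have $y=BH^{-1}w$ and $\|y\|_2^2=\langle H^{-1}w,w\rangle$. Therefore

$$
\langle z,z\rangle_{\mathcal X}=\theta r^2+\|D(u+w)\|^2,\qquad\|z\|_{\mathcal Y}^2=a^2+c^{-1}\|H^{-1/2}Dw\|^2. \tag{3.4}
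$$

*Step 2: the upper bound.* Use the triangle inequality in $\mathbb R\times\mathcal K^\perp$, followed by (3.3), $\|D\|^2\le1-\theta$ and $H\preceq I$. This gives

$$
\langle z,z\rangle_{\mathcal X}^{1/2}\le\big(\theta r^2+\|Du\|^2\big)^{1/2}+\|Dw\|\le a+\|H^{-1/2}Dw\|.
$$

By the Cauchy–Schwarz inequality, the right side is at most $\sqrt{1+c}\,\|z\|_{\mathcal Y}$.

*Step 3: the lower bound.* We have

$$
H^{-1/2}Dw=\begin{pmatrix}\theta^{1/2}H^{-1/2}&-H^{-1/2}D\end{pmatrix}\begin{pmatrix}\theta^{-1/2}D(u+w)\\u\end{pmatrix}.
$$

The row operator has norm one, because $\theta H^{-1}+H^{-1}D^2=I$. Thus, by (3.3) and (3.4),

$$
\|H^{-1/2}Dw\|^2\le\theta^{-1}\|D(u+w)\|^2+r^2=\theta^{-1}\langle z,z\rangle_{\mathcal X}.
$$

Also $a^2\le\kappa_L^2r^2\le\kappa_L^2\theta^{-1}\langle z,z\rangle_{\mathcal X}$. Substituting both bounds in (3.4) gives $\|z\|_{\mathcal Y}^2\le\lambda_-^{-1}\langle z,z\rangle_{\mathcal X}$.

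*Step 4: the bound on $\mathcal E$.* Since $H^{-1}D^2=I-\theta H^{-1}\succeq\eta I$,

$$
\|\mathcal Ez\|\le a+\|w\|\le a+\eta^{-1/2}\|H^{-1/2}Dw\|\le\sqrt{1+c/\eta}\;\|z\|_{\mathcal Y}.\qquad\square
$$

### 3.2. The representation and its conditioning

Let $\mathcal X$ and $\mathcal Y$ be the Hilbert spaces obtained by giving $\mathcal V$ the two inner products (3.2). Define $\mathcal T:\mathcal X\to\mathcal Y$ and $\mathcal F:\mathbb R^m\to\mathcal Y$ by

$$
\mathcal Tz=\big(\theta\xi+(B^*B-\theta I)\mathcal Ez,\ \ cB\mathcal Ez\big),\qquad\mathcal Fb=\big(B^*Mb,\ \ c\,\mathcal P_{\mathcal R(B)}Mb\big). \tag{3.5}
$$

The formula for $\mathcal T$ maps $\mathcal N(E)\times\{\mathbf 0\}$ into itself, so $\mathcal T$ is well defined on $\mathcal V$. In the Euclidean case, $\mathcal T$, $\mathcal E$ and both inner products need only products with $A,M,L$ and their transposes. The projector in $\mathcal F$ will drop out of the algorithm.

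**Theorem 3.2.** *Assume (2.1), and let $0<c\le1$ and $0<\eta<1$. Then:*

1. *The adjoint $\mathcal T^*:\mathcal Y\to\mathcal X$ is the identity map of $\mathcal V$.*
2. *The operator $\mathcal T$ is bijective, and*
$$
\operatorname{cond}(\mathcal T)=\|\mathcal T\|\,\|\mathcal T^\dagger\|\le\kappa:=\kappa_A\sqrt{\frac{(1+c)(\kappa_L^2+1/c)}{1-\eta}}. \tag{3.6}
$$
*For $c=1/\kappa_L$, this bound equals $\kappa_A(\kappa_L+1)/\sqrt{1-\eta}$.*
3. *The weighted pseudoinverse is*
$$
A_{ML}^\dagger=\mathcal E\,\mathcal T^\dagger\mathcal F, \tag{3.7}
$$
*and $z^\dagger=\mathcal T^\dagger\mathcal Fb$ satisfies $\|z^\dagger\|_{\mathcal Y}\le c^{-1/2}\|x^\dagger\|$.*

*Proof.* Let $x=\mathcal Ez$. Since $(BB^*-\theta I)B=B(B^*B-\theta I)$,

$$
\langle\mathcal Tz,z'\rangle_{\mathcal Y}=\theta\langle E\xi,\xi'\rangle+\langle(B^*B-\theta I)x,\ E\xi'+B^*y'\rangle=\langle z,z'\rangle_{\mathcal X}. \tag{3.8}
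$$

This proves (1). By Lemma 3.1, the singular values of the bijection $\mathcal T^*$ lie in $[\lambda_-^{1/2},\lambda_+^{1/2}]$. As $\kappa^2=\lambda_+/\lambda_-$, this proves (2).

By Lemma 2.1, $L^*Lx^\dagger$ is orthogonal to $\mathcal K$. Hence $L^*Lx^\dagger=B^*y^\dagger$ for some $y^\dagger\in\mathcal R(B)$. The pair $z=(x^\dagger,y^\dagger)$ satisfies

$$
\mathcal Ez=Ex^\dagger+L^*Lx^\dagger=x^\dagger,\qquad\mathcal Tz=(B^*Bx^\dagger,\ cBx^\dagger)=\mathcal Fb .
$$

So $z=z^\dagger$, and (3.7) follows. Finally, since $c\le1$ and $\|L\|\le1$,

$$
\|z^\dagger\|_{\mathcal Y}^2\le\|x^\dagger\|^2-\|Lx^\dagger\|_2^2+c^{-1}\|L^*Lx^\dagger\|^2\le c^{-1}\|x^\dagger\|^2.\qquad\square
$$

**Remark 3.3.** Theorem 2.2 corresponds to the choice $\langle\cdot,\cdot\rangle=\langle\cdot,\cdot\rangle_G$. Then $B^*B+L^*L=I$, so we may take $\kappa_L=1$, and $E=B^*B$. The range of $\mathcal E$ lies in $\mathcal R(B^*)$. Thus (3.7) shows that the least squares solution $x^\dagger$ of $Bx=d$ is the one of minimum $G$-norm. This is the representation in Theorem 2.2, since $B=M\mathcal A$ and $M$ is an isometry on $(\mathcal R(P),\langle\cdot,\cdot\rangle_P)$.

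**Remark 3.4.** The equation $\mathcal Tz=\mathcal Fb$ is, up to scaling, the Bramble–Pasciak transform [1] of

$$
\begin{pmatrix}BB^*&BE\\EB^*&-(E-E^2)\end{pmatrix}\begin{pmatrix}y\\\xi\end{pmatrix}=\begin{pmatrix}\mathcal P_{\mathcal R(B)}d\\\mathbf 0\end{pmatrix},
$$

with preconditioners $\theta I$ and $cE$. Spectral estimates for such transforms are classical [1, 14]. The new step is to use this system in place of the Lagrange multiplier system of (1.1). Its Schur complement is $E-E\Pi E$, which lies between $\kappa_L^{-2}E$ and $E$ by (3.3). The two condition numbers are thus separated, even when $L$ is singular.

## 4. An iterative method without inner solves

From now on the inner product on $\mathcal H$ is Euclidean. We apply the Chebyshev iteration [6] to $\mathcal Tz=\mathcal Fb$. Instead of $z_k=(\xi_k,y_k)$, we store $\xi_k$ and $x_k=\mathcal Ez_k$.

**Algorithm 1.**

*Input:* $A,M,L$ satisfying (1.2), the vector $b$, and $\kappa_A,\kappa_L,c,\eta$.

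*Initialization:* Compute $\theta,\lambda_\pm,\kappa$ from (3.1) and (3.6). Set $\tau=2/(\lambda_++\lambda_-)$ and $t_k=\varrho(\kappa)^k+\varrho(\kappa)^{-k}$. Set $\omega_0=1$ and $\omega_k=t_1t_k/t_{k+1}$ for $k\ge1$. Start from $x_{-1}=x_0=\xi_{-1}=\xi_0=\mathbf 0$.

*For* $k=0,1,2,\dots$:

$$
\begin{aligned}
g&=A^\top M^\top M(b-Ax_k),\\
h&=g+\theta(x_k-\xi_k),\\
\xi_{k+1}&=\omega_k(\xi_k+\tau h)+(1-\omega_k)\xi_{k-1},\\
x_{k+1}&=\omega_k\big(x_k+\tau(h-L^\top Lh+cg)\big)+(1-\omega_k)x_{k-1}.
\end{aligned}
$$

**Theorem 4.1.** *Assume (1.2), $0<c\le1$ and $0<\eta<1$. For every $b$ and $k$, Algorithm 1 satisfies*

$$
\|x_k-x^\dagger\|_2\le2\sqrt{c^{-1}+\eta^{-1}}\;\varrho(\kappa)^k\,\|x^\dagger\|_2 .
$$

*Proof.* View $\mathcal T$ as a map of $\mathcal V$ into itself. By (3.8) and Lemma 3.1, it is self-adjoint for $\langle\cdot,\cdot\rangle_{\mathcal Y}$, with spectrum in $[\lambda_-,\lambda_+]$. Let $z_{-1}=z_0=\mathbf 0$ and

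$$
z_{k+1}=\omega_k\big(z_k+\tau(\mathcal Fb-\mathcal Tz_k)\big)+(1-\omega_k)z_{k-1}.
$$

Suppose that $\xi_k$ represents the first component of $z_k$ and that $x_k=\mathcal Ez_k$. Then

$$
\mathcal Fb-\mathcal Tz_k=\big(h,\ c(\mathcal P_{\mathcal R(B)}d-Bx_k)\big).
$$

Because $B^\top\mathcal P_{\mathcal R(B)}=B^\top$, the map $\mathcal E$ sends this pair to $Eh+cg$. By induction, the algorithm computes $x_k=\mathcal Ez_k$ for all $k$.

We have $t_1/2=(\lambda_++\lambda_-)/(\lambda_+-\lambda_-)$, so $\mathcal S=\frac{t_1}{2}(I-\tau\mathcal T)$ has spectrum in $[-1,1]$. Put $\Delta_k=t_k(z_k-z^\dagger)$. The identity $t_{k+1}=t_1t_k-t_{k-1}$ gives

$$
\Delta_0=-2z^\dagger,\qquad\Delta_1=\mathcal S\Delta_0,\qquad\Delta_{k+1}=2\mathcal S\Delta_k-\Delta_{k-1}.
$$

Hence $\Delta_k=C_k(\mathcal S)\Delta_0$, and $\|z_k-z^\dagger\|_{\mathcal Y}\le2\varrho(\kappa)^k\|z^\dagger\|_{\mathcal Y}$. The bounds on $\mathcal E$ in Lemma 3.1 and on $z^\dagger$ in Theorem 3.2 complete the proof. $\square$

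Since $\varrho(\kappa)\le e^{-2/\kappa}$, three choices of parameters give the following guarantees.

- With $c=1$ and $\eta=1/2$, relative error $\varepsilon\le1/2$ is reached in $O(\kappa_A\kappa_L\log(1/\varepsilon))$ steps.
- With $c=1/\kappa_L$ and suitable $\eta$, the convergence factor is $\varrho(\kappa)$ for any prescribed $\kappa>\kappa_A(\kappa_L+1)$.
- Let $\kappa_L\to\infty$ and $\varepsilon\to0$, and take $c=\eta=\max\{1/\kappa_L,\,1/\log(1/\varepsilon)\}$. Then $\kappa=(1+o(1))\kappa_A\kappa_L$, and the prefactor is at most $\sqrt{8\log(1/\varepsilon)}$. Uniformly in $\kappa_A\ge1$, it suffices to take

$$
k=\big(\tfrac12+o(1)\big)\,\kappa_A\kappa_L\log(1/\varepsilon). \tag{4.1}
$$

If products with $L$ are expensive, their number can be reduced by the Chebyshev preconditioning used in [11, 12].

**Proposition 4.2.** *Assume (1.2), and let $j\ge1$ be an integer. There is a variant of Algorithm 1 for which Theorem 4.1 holds with $\kappa_A$ replaced by $\coth(j/\kappa_A)$. Each step uses $j$ products with each of $B,B^\top$ and one with each of $L,L^\top$.*

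*Proof.* The case $\kappa_A=1$ is immediate. Otherwise write $\sigma=1/\kappa_A=\tanh\alpha$, and define

$$
\psi(t)=C_j\!\left(\frac{1+\sigma^2-2t}{1-\sigma^2}\right),\qquad\varphi(t)=\frac{\psi(0)-\psi(t)}{\psi(0)+1}=t\,\chi(t).
$$

Here $\chi$ is a polynomial of degree $j-1$. Since $\psi(0)=\cosh(2j\alpha)$, we have $\tanh^2(j\alpha)\le\varphi\le1$ on $[\sigma^2,1]$.

Put $\widetilde B=\varphi(B^\top B)^{1/2}$ and $\tilde d=\widetilde Bx^\dagger$. Then $\mathcal N(\widetilde B)=\mathcal N(B)$, so by Lemma 2.1 the problem with data $(\widetilde B,L,\tilde d)$ has the same solution $x^\dagger$. It satisfies (1.2) with $\kappa_A$ replaced by $\coth(j\alpha)\le\coth(j/\kappa_A)$. The algorithm uses $\widetilde B$ and $\tilde d$ only through

$$
g=\widetilde B^\top(\tilde d-\widetilde Bx_k)=\chi(B^\top B)B^\top(d-Bx_k),
$$

which has the stated cost. $\square$

With $j=\lceil\kappa_A\rceil$ and $\varepsilon\le1/2$, a single run uses $O(\kappa_A\kappa_L\log(1/\varepsilon))$ products with $A,A^\top$ and $O(\kappa_L\log(1/\varepsilon))$ products with $L,L^\top$.

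## 5. Lower bounds

In this section an algorithm may be randomized, may choose its vectors adaptively, and may perform arbitrary measurable computations between products. We say that it has *accuracy* $\varepsilon$ if, for each problem of any dimension satisfying (1.2), its output $\tilde x$ obeys

$$
\|\tilde x-x^\dagger\|_2\le\varepsilon\|x^\dagger\|_2\quad\text{with probability at least }1/2 .
$$

All our examples have $M=I$.

### 5.1. Hiding distant components of the solution

Lower bounds from chain-structured problems go back to [10]. Random rotations are used against randomized algorithms in [3, 4, 13]. We need a form of this argument that loses no constant factor.

Fix $K\in\mathbb R^{m_0\times n_0}$, $f\in\mathbb R^{m_0}$ and $x\in\mathbb R^{n_0}$. Form the bipartite graph in which row $i$ is joined to column $j$ when $K_{ij}\ne0$. The *depth* of a vertex is its distance from the set of rows with $f_i\ne0$.

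Let $U_i$ and $V_j$ be independent Haar-distributed orthogonal matrices of order $\ell$, and fix a unit vector $e\in\mathbb R^\ell$. Define the block matrix and block vectors

$$
\widehat K=(K_{ij}U_iV_j^\top)_{i,j},\qquad\hat f=(f_iU_ie)_i,\qquad\hat x=(x_jV_je)_j .
$$

**Lemma 5.1.** *Let $t\ge0$ be an integer, let $0<\delta<1$, and put $N=(t+1)(m_0+n_0)$. Suppose that $\ell\ge N+N/\delta^2$. An algorithm is given $K,f,x,\hat f$ and makes at most $t$ products with $\widehat K$ or $\widehat K^\top$. Then, with probability at least $1-\delta$, its output satisfies*

$$
\|\tilde x-\hat x\|_2^2\ge(1-\delta)\sum_{\operatorname{depth}(j)>t}x_j^2 .
$$

*Proof.* Condition on the random seed, and assume without loss of generality that exactly $t$ products are made. Write $\Omega_s$ for the orthogonal matrix at vertex $s$. We reveal more information than the algorithm receives, and maintain a subspace $W\subseteq\mathbb R^\ell$ determined by the revealed information. After $i$ products, put

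$$
W_s=\begin{cases}W+\operatorname{span}\{e\},&\operatorname{depth}(s)\le i,\\W,&\operatorname{depth}(s)>i.\end{cases}
$$

The invariant is that the restrictions $\Omega_s|_{W_s}$ are known and that, conditionally on everything revealed, the $\Omega_s$ are independent and uniform among orthogonal matrices with these restrictions. By invariance of Haar measure, revealing $\Omega_sv$ or $\Omega_s^\top v$ for a known vector $v$ preserves independence and uniformity, for the enlarged restriction. Initially $W=\{\mathbf 0\}$, and we reveal $\Omega_se$ at depth zero. This determines $\hat f$.

*Step 1: exposing a known vector $v$ at a vertex $s$.* If $v\in\Omega_sW_s$, do nothing. Otherwise let $v'$ be the normalized component of $v$ orthogonal to $\Omega_sW_s$. Reveal $w=\Omega_s^\top v'$, which is uniform on the unit sphere of $W_s^\perp$. Add $w$ to $W$, and reveal $\Omega_{s'}w$ at all other vertices $s'$.

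The invariant is preserved, and $\Omega_s^\top v$ is now a known vector in $W_s$. Since $w$ is orthogonal to the old $W$, the quantity $\|\mathcal P_We\|_2^2$ increases by $(w^\top e)^2$. During the first $N$ exposures, $\dim W_s^\perp\ge\ell-N$ before each exposure. Each increase therefore has conditional expectation at most $1/(\ell-N)$.

*Step 2: answering product number $i+1$.* Expose each block of the query vector at its vertex. Then reveal $\Omega_se$ at all vertices of depth $i+1$. If $s$ and $s'$ are adjacent, the space $W_s$ before this last operation is contained in $W_{s'}$ after it. So every term $\Omega_{s'}\Omega_s^\top v_s$ in the answer is known.

*Step 3: the output.* After $t$ products, expose each block $\tilde x_j$ of the output at column $j$. If $\operatorname{depth}(j)>t$, then $V_j^\top\tilde x_j\in W$, and hence

$$
\|\tilde x_j-x_jV_je\|_2^2\ge x_j^2\big(1-\|\mathcal P_We\|_2^2\big).
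$$

There are at most $N$ exposures in all, so $\mathbb E\|\mathcal P_We\|_2^2\le N/(\ell-N)\le\delta^2$. Markov's inequality finishes the proof. $\square$

### 5.2. Hard GLS problems

**Theorem 5.2.** *Let $\kappa_A,\kappa_L\ge1$, and let $k\ge1$ be an integer.*

1. *Suppose an algorithm knows $M,L,b$, makes at most $2k$ products with $A$ or $A^\top$, and has accuracy $\varepsilon$. Then $\varepsilon\ge\varrho(\kappa_A\kappa_L)^k$.*
2. *Let $\kappa_A,\kappa_L\ge\sqrt2$. Suppose that for every $k$ there is an algorithm as in (1) with accuracy $C\varrho(\kappa)^k$, where $C$ and $\kappa>1$ do not depend on $k$. Then*
$$
\kappa\ge\kappa_A\left(\kappa_L+\frac{2\gamma}{1+\sqrt{1+4\gamma/\kappa_L}}\right)>\kappa_A\Big(\kappa_L+\frac14\Big), \tag{5.1}
$$
*where $\gamma=\sqrt{(1-\kappa_A^{-2})(1-\kappa_L^{-2})/2}$.*
3. *Suppose an algorithm knows $A,M,b$, makes at most $2k$ products with $L$ or $L^\top$, and has accuracy $\varepsilon$. Then $\varepsilon\ge\varrho(\kappa_L)^{k+1}$.*

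*Proof.* Write $\sigma=1/\kappa_A$, $\mu=1/\kappa_L$ and $\nu=\sqrt{1-\mu^2}$.

*Step 1: reduction to a matrix polynomial.* Let $B_0,B_1,\Lambda$ be real matrices, and put $B(\zeta)=B_0+\zeta B_1$. Suppose that for every complex $\zeta$ with $|\zeta|=1$,

$$
\sigma^2I\preceq B(\zeta)B(\zeta)^{\mathsf H}\preceq I,\qquad\|\Lambda\|_2\le1,\qquad\|\Lambda u\|_2\ge\mu\|u\|_2\ \text{ on }\mathcal N(B(\zeta)). \tag{5.2}
$$

Fix a real $f_0\neq\mathbf 0$, and let $x(\zeta)$ minimize $\|\Lambda x\|_2$ subject to $B(\zeta)x=f_0$. By (5.2), this minimizer is unique and continuous on the unit circle. Let $\sum_jx_j\zeta^j$ be its Fourier series. We claim that every algorithm as in (1) has

$$
\varepsilon^2\ge\frac{\sum_{j\notin[-k,k-1]}\|x_j\|_2^2}{\sum_j\|x_j\|_2^2}. \tag{5.3}
$$

After a real orthogonal change of variables, we may assume that $\Lambda^\top\Lambda$ is diagonal. For even $J>2k$, define a block circulant matrix $K$ by $(Kv)_j=B_0v_j+B_1v_{j-1}$, with indices modulo $J$. Let $L_0=I_J\otimes\Lambda$. Let $f$ have block $f_0$ at index $0$ and zeros elsewhere.

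The discrete Fourier transform splits $(K,L_0)$ into the pairs $(B(\zeta),\Lambda)$ with $\zeta^J=1$. So $(K,L_0)$ satisfies (1.2), and the GLS solution for the data $f$ has blocks

$$
x_j^{(J)}=\frac1J\sum_{\zeta^J=1}x(\zeta)\zeta^{-j}.
$$

Apply Lemma 5.1 to $K,f,x^{(J)}$ with $t=2k$. Take $A=\widehat K$, $b=\hat f$ and $L=L_0\otimes I_\ell$. The matrix $L$ is not random, and $L^\top L$ commutes with $\operatorname{diag}(V_j)$. Hence this problem satisfies (1.2), and its solution is $\hat x$, of norm $\|x^{(J)}\|_2$.

For $-J/2\le j<J/2$, the columns of $K$ in block $j$ have depth at least $|2j+1|$. This exceeds $2k$ unless $-k\le j\le k-1$. If $\delta<1/2$, the event of Lemma 5.1 intersects the event that the algorithm succeeds. Thus

$$
\varepsilon^2\ge(1-\delta)\left(1-\frac{\sum_{j=-k}^{k-1}\|x_j^{(J)}\|_2^2}{\|x^{(J)}\|_2^2}\right).
$$

Let $\delta\to0$ and $J\to\infty$. Convergence of Riemann sums and Parseval's identity give (5.3).

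In the next two steps we put $\phi_\pm=(1\pm\zeta)/2$ and $s_\pm=|\phi_\pm|^2$. On the unit circle, $s_++s_-=1$ and $\phi_-\overline{\phi_+}$ is purely imaginary.

*Step 2: proof of (1).* Take

$$
B(\zeta)=\begin{pmatrix}b_1&b_2\end{pmatrix}=\begin{pmatrix}\sigma\nu\phi_+&\ \sigma\mu\phi_++\phi_-\end{pmatrix},\qquad\Lambda=\begin{pmatrix}1&0\end{pmatrix},\qquad f_0=1 .
$$

Then $BB^{\mathsf H}=\sigma^2s_++s_-\in[\sigma^2,1]$. The null space is spanned by $u=(b_2,-b_1)^\top$, and

$$
|\Lambda u|^2=\sigma^2\mu^2s_++s_-\ge\mu^2\|u\|_2^2 .
$$

So (5.2) holds. The solution is $x(\zeta)=(0,1/b_2)^\top$, where $b_2=\frac{1+\sigma\mu}{2}\big(1-\varrho(\kappa_A\kappa_L)\zeta\big)$. Its Fourier series is geometric, and the right side of (5.3) equals $\varrho(\kappa_A\kappa_L)^{2k}$.

*Step 3: proof of (2).* Now $\sigma^2,\mu^2\le1/2$. Take

$$
B(\zeta)=\begin{pmatrix}\phi_-&-\sigma\phi_+&0\\0&\sqrt{1-\sigma^2}\,\phi_-&-\sqrt2\,\sigma\phi_+\end{pmatrix},\quad\Lambda=\begin{pmatrix}\mu&0&-\nu\\0&1&0\end{pmatrix},\quad f_0=\begin{pmatrix}0\\1\end{pmatrix}.
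$$

The off-diagonal entry of $BB^{\mathsf H}$ has squared modulus $\sigma^2(1-\sigma^2)s_+s_-$. The diagonals of $BB^{\mathsf H}-\sigma^2I$ and $I-BB^{\mathsf H}$ are, respectively,

$$
\big((1-\sigma^2)s_-,\ \ \sigma^2s_++(1-2\sigma^2)s_-\big),\qquad\big((1-\sigma^2)s_+,\ \ \sigma^2s_-+(1-2\sigma^2)s_+\big).
$$

Both matrices have nonnegative diagonal entries and determinant, so both are positive semidefinite. The rows of $\Lambda$ are orthonormal.

For $\zeta\ne-1$, put $t=\phi_-/(\sigma\phi_+)$ and $\beta=\sqrt{(1-\sigma^2)/2}$, so that $\gamma=\nu\beta$. The null space of $B(\zeta)$ is spanned by $u=(1,t,\beta t^2)^\top$, and $\Lambda u=(\mu-\gamma t^2,\ t)^\top$. On the unit circle $t$ is purely imaginary. Since $\nu\ge\mu$,

$$
\|\Lambda u\|_2^2=(\mu+\gamma|t|^2)^2+|t|^2\ge\mu^2\|u\|_2^2 .
$$

At $\zeta=-1$ the null space is spanned by $e_3$, and $\|\Lambda e_3\|_2=\nu\ge\mu$. This verifies (5.2).

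For $\zeta\neq-1$, the solutions of $B(\zeta)x=f_0$ are $-(\sqrt2\sigma\phi_+)^{-1}e_3+\alpha u$ with $\alpha\in\mathbb C$. Minimizing $\|\Lambda x\|_2$ over $\alpha$ shows that the first component of $x(\zeta)$ is

$$
\alpha=-\frac{\nu}{\sqrt2\,\sigma\phi_+}\cdot\frac{\mu-\gamma t^2}{(\mu-\gamma t^2)^2-t^2}.
$$

This is a rational function of $\zeta$. Let $t_*\in(0,\mu)$ solve $\mu-\gamma t_*^2=t_*$. At $t=t_*$ the denominator vanishes and the numerator does not. So $\alpha$ has a pole at

$$
\zeta_*=\frac{1-\sigma t_*}{1+\sigma t_*}=\varrho(\kappa_A/t_*)\in(0,1).
$$

By the hypothesis and (5.3), $\|x_j\|_2=O(\varrho(\kappa)^{|j|})$. Hence $\alpha$ extends analytically to the annulus $\varrho(\kappa)<|\zeta|<1/\varrho(\kappa)$. This forces $\zeta_*\le\varrho(\kappa)$, that is, $\kappa\ge\kappa_A/t_*$. Solving the quadratic gives

$$
\frac1{t_*}=\frac{1+\sqrt{1+4\gamma\mu}}{2\mu}=\kappa_L+\frac{2\gamma}{1+\sqrt{1+4\gamma\mu}}.
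$$

Finally, $2\gamma\ge1/\sqrt2$ and $4\gamma\mu=4\mu\nu\beta\le\sqrt2$. The last fraction therefore exceeds $0.27$, which proves (5.1).

*Step 4: proof of (3).* We may assume that $\rho=\varrho(\kappa_L)>0$. Let $Z$ be the nilpotent lower shift of order $J$, and set

$$
K=\tfrac{1+\mu}2I-\tfrac{1-\mu}2Z,\qquad f=\tfrac{1-\mu}2e_1,\qquad x=K^{-1}f=(\rho,\rho^2,\dots,\rho^J)^\top.
$$

Take $A=(1,0,\dots,0)$, $b=1$ and $L=\big(-\hat f\ \ \ \widehat K\big)$. The matrix $L$ is orthogonally equivalent to

$$
\tfrac{1+\mu}2\begin{pmatrix}\mathbf 0&I\end{pmatrix}-\tfrac{1-\mu}2\begin{pmatrix}e_1\otimes e&Z\otimes I_\ell\end{pmatrix},
$$

so $\|L\|_2\le1$. Also $\sigma_{\min}(K)\ge\mu$. Hence (1.2) holds, and $x^\dagger=(1,\hat x)$.

Given $\hat f$, a product with $L$ or $L^\top$ is determined by one product with $\widehat K$ or $\widehat K^\top$. Column $j$ of $K$ has depth $2j-1$. Applying Lemma 5.1 and passing to the limit as in Step 1, we obtain

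$$
\varepsilon^2\ge\frac{\sum_{j\ge k+1}\rho^{2j}}{\sum_{j\ge0}\rho^{2j}}=\rho^{2k+2}.\qquad\square
$$

Let $N_A$ be the least number of products with $A$ or $A^\top$ with which accuracy $\varepsilon$ can be guaranteed. Define $N_L$ in the same way for $L$ and $L^\top$.

**Corollary 5.3.** *As $\kappa_L\to\infty$ and $\varepsilon\to0$, uniformly in $\kappa_A\ge1$,*

$$
N_A=(1+o(1))\,\kappa_A\kappa_L\log(1/\varepsilon),\qquad N_L=(1+o(1))\,\kappa_L\log(1/\varepsilon).
$$

*Proof.* The lower bounds follow from parts (1) and (3) of Theorem 5.2, since $\log(1/\varrho(\kappa))=(2+o(1))/\kappa$ as $\kappa\to\infty$. The upper bound on $N_A$ is twice the step count (4.1). For $N_L$, apply (4.1) to the variant of Proposition 4.2, with $j$ so large that $\coth(j/\kappa_A)\le1+1/\kappa_L$. $\square$

**Remark 5.4.** The problems in Step 2 satisfy $Ax^\dagger=b$ and $Lx^\dagger=\mathbf 0$, so $x^\dagger=G^\dagger A^\top b=\mathcal A^*b$. Theorem 5.2(1) therefore also applies to a single evaluation of the adjoint in Theorem 2.2. In the limit of Corollary 5.3, Algorithm 1 solves the whole GLS problem with, to leading order, no more products with $A$ and $A^\top$ than one inner solve of gLSQR needs in the worst case at the same accuracy.

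## 6. Conclusion

We have represented the weighted pseudoinverse, for matrices of any rank, through an operator that needs no solve with $G$. Given the bounds (1.2), the associated iteration attains every convergence factor $\varrho(\kappa)$ with $\kappa>\kappa_A(\kappa_L+1)$. With suitable parameters, its worst-case number of products with $A$ and $A^\top$ is optimal to leading order among randomized algorithms as $\kappa_L\to\infty$ and $\varepsilon\to0$.

Some questions remain open. For $\kappa_A,\kappa_L\ge\sqrt2$, the best constant in place of the $1$ in $\kappa_A(\kappa_L+1)$ lies between $1/4$ and $1$. Our lower bound for it tends to $1/\sqrt2$ as both condition numbers grow, but we have not determined it. One algorithm attains the two counts of Corollary 5.3 within constant factors, and we do not know whether one algorithm attains both leading constants. We have not analyzed rounding errors or tested the method numerically, and gLSQR may be preferable when a factorization of $G$ is available.
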